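# A short proof of the nonuniform learnability of a PDE-based neural network in regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—An elementary proof is given of Honda's theorem that a neural network governed by a nonlinear diffusion equation is nonuniformly learnable in regression. Each network is continuous in its input, so countably many networks approximate all the others, and Chebyshev's inequality suffices to choose among them. No entropy bound, bracketing, or parabolic smoothing is needed. The proof also covers unbounded sets of weights and all continuous losses, including the squared loss.**

***Index Terms*—partial differential equation, neural network, nonuniform learnability, separability.**

## I. Introduction

In a neural network based on a differential equation, time plays the role of depth [1]. Honda [2] studied such a network governed by a parabolic partial differential equation (PDE), and established its universal approximation property. In [3, Theorem V.2], Honda stated that the network is nonuniformly learnable in regression, provided that the data domain is bounded and the loss is Lipschitz continuous. The argument there measures the size of the infinite-dimensional set of terminal states of the PDE, using Besov spaces and empirical process theory.

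In this paper, we prove the theorem without measuring the size of any class. We fix the weights and vary the input, which is finite-dimensional. The only property of the model that we need is that each individual network is a continuous function. The proof uses Gronwall's inequality, the Weierstrass approximation theorem, and Chebyshev's inequality, once each.

## II. Terms and notations

### A. General notations

Put $I=(0,1)$ and $\mathcal H_T=(0,T)\times I\times I$. The norm and inner product of $L_2(I)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm. For a compact set $K\subset\mathbb R^n$, $C(K)$ is the space of continuous real functions on $K$ with the maximum norm $\|\cdot\|_\infty$.

Given $\nu>0$, let $E(t)$, $t\ge0$, be the Dirichlet heat semigroup on $L_2(I)$. It multiplies the coefficient of $\sin(k\pi x)$ by $e^{-\nu\pi^2k^2t}$, so $\|E(t)v\|\le\|v\|$.

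### B. Standard facts

**Gronwall's inequality.** Let $f\ge0$ be continuous and $b\ge0$ be integrable on $[0,T]$. If $f(t)\le c+\int_0^t b(s)f(s)\,\mathrm ds$ for all $t$, then $f(T)\le c\exp\int_0^T b(s)\,\mathrm ds$.

**Weierstrass theorem.** For compact $K\subset\mathbb R^n$, the polynomials with rational coefficients are dense in $C(K)$.

**Chebyshev's inequality.** The average of $m$ i.i.d. random variables with values in $[-M,M]$ differs from its expectation by more than $r>0$ with probability at most $M^2/(mr^2)$.

## III. Related works

The only earlier proof of the theorem known to us is that of [3]. It divides the networks into classes according to the norm of the hidden weight. Each class is then treated through the metric entropy of Sobolev balls [4] and through bracketing numbers [5].

For neural ODEs, Marion [6] obtained generalization bounds from Gronwall estimates and a covering of the parameter set, with weights that are bounded and Lipschitz in time. Lipschitz dependence on the input is also an established source of generalization bounds; see [7] and the discussion in [6]. These approaches give rates, at the cost of estimates that hold uniformly over a class and a bound on its complexity.

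The two devices in our proof are known.

(i) Choosing from a countable list by penalized empirical risk is the complexity regularization of Barron [8]. It is the usual way to learn a countable class in the nonuniform model of Benedek and Itai [9]; see [10, Chapter 7].

(ii) Competing with all continuous predictors by means of a dense sequence in $C(K)$ appears in Vovk's work on online prediction [11, proof of Theorem 1]. This is the closest precedent for our argument.

Our contribution is to observe that these devices, together with the classical continuous dependence on initial data, give the whole theorem. Both are carried out in full below.

## IV. Formulation

### A. Overview

We recall the model of [2], [3]. Fix $T,\nu>0$ and an activation function $\phi:\mathbb R\to\mathbb R$ with Lipschitz constant $L_\phi$. Lipschitz continuity of $\phi$ is the standing assumption of [2], from which [3] takes the model and its solvability. It holds for the sigmoid used in [3].

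An input $\vec\xi\in\mathbb R^d$ is encoded as
$$\tilde u_0=\sum_{i=1}^d\xi_i\,\chi_{((i-1)/d,\,i/d]}-1,$$
where $\chi$ denotes an indicator function. For a hidden weight $w_1\in L_2(\mathcal H_T)$ and $v\in L_2(I)$, write
$$G(t,v)(x)=\phi\Big(\int_I w_1(t,x,x')\big(v(x')+1\big)\,\mathrm dx'\Big).$$
The state $u(t)=u(t,\cdot\,;w_1,\vec\xi,\nu)$ solves
$$u_t-\nu u_{xx}=G(t,u),\qquad u|_{\partial I}=0,\qquad u(0)=\tilde u_0. \tag{IV.1}$$
As usual, this means that $u\in C([0,T];L_2(I))$ and
$$u(t)=E(t)\tilde u_0+\int_0^tE(t-s)G(s,u(s))\,\mathrm ds. \tag{IV.2}$$
Weak and strong solutions satisfy (IV.2), as one sees by testing (IV.1) against $\sin(k\pi x)$ and solving the resulting scalar equations. Unique solvability is presupposed in the definition of the network, and Remark V.1 verifies it for completeness.

A nonempty set of weights $\mathcal W_{ad}\subset L_2(I)\times L_2(\mathcal H_T)$ determines the hypothesis set
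$$\mathscr F_T^{(\nu)}=\Big\{\vec\xi\mapsto\big\langle w_0,\,u(T,\cdot\,;w_1,\vec\xi,\nu)\big\rangle\ \Big|\ (w_0,w_1)\in\mathcal W_{ad}\Big\}. \tag{IV.3}$$
In [3], $\mathcal W_{ad}$ is convex and bounded. Here it is arbitrary, and may be the whole space.

### B. Regression task

The data lie in $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d\times\mathbb R$. Given a loss $\tilde l$ and a hypothesis $h$, put
$$g_h(\vec\xi,y)=\tilde l\big(h(\vec\xi),y\big).$$
For a Borel probability distribution $\mathcal D$ on $\mathcal Z$ and a sample $S=(z_1,\dots,z_m)$, the risk and the empirical risk are
$$L_{\mathcal D}(h)=\int g_h\,\mathrm d\mathcal D,\qquad L_S(h)=\frac1m\sum_{i=1}^m g_h(z_i).$$

## V. Nonuniform learnability

### A. Learnability

We use the same notion as [3, Definition V.3] and [10].

**Definition V.1.** *A class $\mathscr F$ is nonuniformly learnable if there are a map $A$ from samples to $\mathscr F$ and finite thresholds $m_{\mathscr F}(\varepsilon,\delta,h)$ with the following property. For all $\varepsilon,\delta\in(0,1)$, $h\in\mathscr F$, $m\ge m_{\mathscr F}(\varepsilon,\delta,h)$ and all $\mathcal D$,*
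$$\Pr_{S\sim\mathcal D^m}\big[L_{\mathcal D}(A(S))\le L_{\mathcal D}(h)+\varepsilon\big]\ge1-\delta .$$

The main theorem is the following.

**Theorem V.1.** *If $\mathcal Z$ is bounded and $\tilde l:\mathbb R\times\overline{\mathcal Y}\to\mathbb R$ is continuous, then $\mathscr F_T^{(\nu)}$ is nonuniformly learnable.*

A Lipschitz function on $\mathbb R\times\mathcal Y$ extends continuously to the closure, so this contains [3, Theorem V.2]. It also applies directly to the squared loss of [3], which is not globally Lipschitz.

### B. Continuity in the input

**Lemma V.1.** *The network $h$ with weights $(w_0,w_1)$ satisfies, for all $\vec\xi,\vec\eta\in\mathbb R^d$,*
$$|h(\vec\xi)-h(\vec\eta)|\le d^{-1/2}\,\|w_0\|\exp\big(L_\phi\sqrt T\,\|w_1\|_{L_2(\mathcal H_T)}\big)\,|\vec\xi-\vec\eta|.$$

*Proof.* Put $b(t)=L_\phi\|w_1(t,\cdot,\cdot)\|_{L_2(I\times I)}$. The Cauchy–Schwarz inequality gives $\int_0^Tb\le L_\phi\sqrt T\|w_1\|_{L_2(\mathcal H_T)}$ and, for almost every $t$,
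$$\|G(t,v_1)-G(t,v_2)\|\le b(t)\|v_1-v_2\|\qquad(v_1,v_2\in L_2(I)). \tag{V.1}$$
Let $v$ be the difference of the states with inputs $\vec\xi$ and $\vec\eta$, so that $\|v(0)\|=d^{-1/2}|\vec\xi-\vec\eta|$. Subtracting the two instances of (IV.2) gives
$$\|v(t)\|\le\|v(0)\|+\int_0^tb(s)\|v(s)\|\,\mathrm ds.$$
The claim follows from Gronwall's inequality and $|h(\vec\xi)-h(\vec\eta)|\le\|w_0\|\,\|v(T)\|$. $\square$

### C. Proof of Theorem V.1

*Step 1: a countable list.* The set $K=\overline{\mathcal Z}$ is compact, and by Lemma V.1 every $g_h$ belongs to $C(K)$. Consider the countably many open balls in $C(K)$ whose radius is rational and whose center is a polynomial with rational coefficients. For each ball that contains some $g_h$, choose one such $h\in\mathscr F_T^{(\nu)}$. List the chosen networks as $h_1,h_2,\dots$. By the Weierstrass theorem, every $g_h$ lies in such balls of arbitrarily small radius. Hence
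$$\inf_j\|g_{h_j}-g_h\|_\infty=0\qquad\text{for every }h\in\mathscr F_T^{(\nu)}. \tag{V.2}$$

*Step 2: the learner.* For a sample $S$ of size $m$, put
$$M_j=1+\|g_{h_j}\|_\infty,\qquad r_j=jM_j\,m^{-1/4}.$$
Let $A(S)=h_k$, where $k$ is the least index minimizing $L_S(h_j)+r_j$. A minimizer exists because $L_S(h_j)+r_j\ge M_j(jm^{-1/4}-1)\to\infty$ as $j\to\infty$. The index $k$ is measurable in $S$, since it is defined by comparing countably many continuous functions.

*Step 3: the risk.* For any $\mathcal D$, Chebyshev's inequality and a union bound give
$$\Pr\big[\,|L_S(h_j)-L_{\mathcal D}(h_j)|>r_j\text{ for some }j\,\big]\le\sum_{j\ge1}\frac1{j^2\sqrt m}\le\frac2{\sqrt m}. \tag{V.3}$$
Outside this event, we have for every $j$
$$L_{\mathcal D}(h_k)\le L_S(h_k)+r_k\le L_S(h_j)+r_j\le L_{\mathcal D}(h_j)+2r_j .$$
Given $h$ and $\varepsilon$, use (V.2) to fix $j$ with $\|g_{h_j}-g_h\|_\infty\le\varepsilon/2$. This $j$ does not depend on $\mathcal D$, and $L_{\mathcal D}(h_j)\le L_{\mathcal D}(h)+\varepsilon/2$. If
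$$m\ge\max\big\{4/\delta^2,\ (4jM_j/\varepsilon)^4\big\},$$
then $2/\sqrt m\le\delta$ and $2r_j\le\varepsilon/2$. Therefore $L_{\mathcal D}(A(S))\le L_{\mathcal D}(h)+\varepsilon$ with probability at least $1-\delta$. $\square$

### D. Complements

The proof is now complete. We add two observations that come from the same estimates.

**Remark V.1** (solvability). Since $G(t,-1)=\phi(0)$, (V.1) gives
$$\|G(t,v)\|\le|\phi(0)|+b(t)(1+\|v\|). \tag{V.4}$$
The right-hand side of (IV.2) therefore maps $C([0,T];L_2(I))$ into itself. Equip this space with Bielecki's weighted norm $\sup_te^{-2B(t)}\|u(t)\|$, where $B(t)=\int_0^tb$. By (V.1) and $\int_0^tb\,e^{2B}\le\frac12e^{2B(t)}$, the map is a contraction with constant $1/2$. Thus (IV.2) has exactly one solution.

The argument in [3] passes through uniform convergence for bounded weights. We did not need that property, but it is easily recovered.

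**Corollary V.1.** *In Theorem V.1, suppose also that $\mathcal W_{ad}$ is bounded. Then for all $\varepsilon,\delta\in(0,1)$ there is $m_0$ such that, for all $m\ge m_0$ and all $\mathcal D$, with probability at least $1-\delta$,*
$$\sup_{h\in\mathscr F_T^{(\nu)}}|L_S(h)-L_{\mathcal D}(h)|\le\varepsilon .$$

*Proof.* By (IV.2), (V.4) and Gronwall's inequality,
$$1+\|u(T)\|\le\big(1+\|\tilde u_0\|+T|\phi(0)|\big)e^{B(T)}.$$
Hence the networks are uniformly bounded on $\overline{\mathcal X}$, and by Lemma V.1 they have a common Lipschitz constant. Since $\tilde l$ is uniformly continuous on compact sets, the family $\{g_h\}$ is bounded and equicontinuous. Its closure in $C(K)$ is compact by the Arzelà–Ascoli theorem.

By (V.2), there is then an $N$ such that every $g_h$ is within $\varepsilon/3$ of some $g_{h_j}$ with $j\le N$. Outside the event in (V.3), the supremum is at most $2\varepsilon/3+\max_{j\le N}r_j$. Choose $m_0$ so that $\max_{j\le N}r_j\le\varepsilon/3$ and $2/\sqrt m\le\delta$ for $m\ge m_0$. $\square$

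Under the hypotheses of the theorem, the failure of uniform convergence mentioned in [3, Section V-A] can thus occur only when the weights are unbounded. Theorem V.1 covers that case as well.

## VI. Evaluation

Table I compares the ingredients of the two proofs.

**TABLE I. Ingredients of the two proofs**

| | Proof in [3] | Present proof |
|---|---|---|
| Information on the PDE | Terminal states in an $H^1$ ball, uniformly over bounded weights | Continuity in the input, for one network at a time |
| Approximation | Besov embedding, entropy of Besov balls, comparison of bracketing and covering numbers | Weierstrass theorem |
| Probability | Bracketing Glivenko–Cantelli theorem | Chebyshev's inequality |
| Learner | Cited theorem on countable unions of uniformly convergent classes | Defined and analyzed in Steps 2 and 3 |

The bracketing theorem quoted in [3] concerns one distribution at a time, whereas Definition V.1 asks for a threshold valid for all distributions. In the present proof this uniformity is immediate, because neither (V.2) nor the bound in (V.3) depends on $\mathcal D$.

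One could also assemble a proof from Lemma V.1 and the standard theory of Lipschitz classes. It would sort the networks by size and Lipschitz constant, cover each class by finite nets, prove uniform convergence on each, and apply structural risk minimization. Steps 2 and 3 are only the last of these stages, in its easiest case where each class has a single element. Step 1 replaces the other three.

## VII. Conclusion

The nonuniform learnability of Honda's network follows from the continuity of each hypothesis on a compact domain. Section V-C uses nothing else about the model, so it applies unchanged to other boundary conditions, spatial dimensions, or equations whenever the output depends continuously on the input. As in [3], the theorem asserts the existence of a learning rule. It gives no explicit sample size in terms of the norms of the weights, and no guarantee for training by Bayesian optimization.

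## References

[1] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, Neural ordinary differential equations, Advances in Neural Information Processing Systems, **31** (2018).

[2] H. Honda, Universal approximation property of a continuous neural network based on a nonlinear diffusion equation, Advances in Continuous and Discrete Models, **2023** (2023), article 43.

[3] H. Honda, An application of a PDE-based neural network with Bayesian optimization to regression.

[4] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, 2015.

[5] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[6] P. Marion, Generalization bounds for neural ordinary differential equations and deep residual networks, Advances in Neural Information Processing Systems, **36** (2023), arXiv:2305.06648.

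[7] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer, Efficient regression in metric spaces via approximate Lipschitz extension, IEEE Transactions on Information Theory, **63** (2017), 4838–4849.

[8] A. R. Barron, Complexity regularization with application to artificial neural networks, in *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991, 561–576.

[9] G. M. Benedek and A. Itai, Nonuniform learnability, Journal of Computer and System Sciences, **48** (1994), 311–323.

[10] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[11] V. Vovk, Metric entropy in competitive on-line prediction, arXiv:cs/0609045 (2006).
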